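# Finding an Infection Source under the SIS Model: A Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the source of a Susceptible-Infected-Susceptible (SIS) infection can be found efficiently from one snapshot of a network of maximum degree Δ. We show that the answer changes at the epidemic threshold of the Δ-regular tree. Below this threshold, a polynomial-time estimator comes arbitrarily close to the maximum likelihood detection rate on every network. For every infection probability between the threshold and 1/2, there are networks on which maximum likelihood almost always finds the source, but no polynomial-time estimator does noticeably better than a blind guess, unless factoring is easy.

## 1. Introduction

A patient cured of a bacterial disease may catch it again, and a disinfected computer may be compromised a second time. Such infections, which the SIS model describes, keep overwriting the record of their own spread. An investigator who sees only the currently infected nodes must ask whether they still determine the source, and whether the source can be computed from them.

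Most guarantees for source estimation concern trees. Shah and Zaman [2] found the maximum likelihood (ML) estimator for the Susceptible-Infected (SI) model on regular trees, and Khim and Loh [3] obtained confidence sets there. Zhu and Ying [4] analyzed the Jordan center when recovery is permanent. For the SIS model, Luo and Tay [1] pointed out the difficulty of ML estimation. They replaced it by a most likely path criterion, which selects a Jordan center on regular trees. Optimal SIS estimation on more general networks was left open in [1] and [5].

For networks with cycles there are message-passing heuristics [6], and confidence sets with guaranteed coverage [7]. The hardness results we know of, such as [8], concern worst-case sets of infected nodes. They do not exclude an efficient estimator that is nearly optimal on the snapshots that an infection actually produces.

In this paper, we identify the point at which such an estimator ceases to exist in the model of [1]. Let $q$ be the infection probability and $q_c(\Delta)$ the epidemic threshold of the $\Delta$-regular tree. For $\Delta\ge3$ we have $q_c(\Delta)<1/2\le q_c(2)$.

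- If $q<q_c(\Delta)$, the ML detection rate can be attained up to any $\varepsilon$, on every network of maximum degree $\Delta$, in time polynomial in the network size, the elapsed time and $1/\varepsilon$ (Theorem 1).
- If $q_c(\Delta)<q<q_c(2)$, there are such networks with $K$ suspects on which ML succeeds with probability at least $1-\varepsilon$. If factoring is hard, every efficient estimator succeeds on them with probability at most $1/K+\varepsilon$ (Theorem 2).

We do not treat $q=q_c(\Delta)$ or $q\ge q_c(2)$.

The form of this dichotomy follows that of Weitz [9] and Sly [10] for counting independent sets. Here, however, a reduction cannot choose the snapshot. The infection must generate it, and the dynamics are noisy and monotone. Our main step shows that the infection can nevertheless evaluate any local Boolean function on secret random bits, and then erase everything except the output.

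Comparison with a covering tree and long survival on locally tree-like graphs are ideas from [11, 12]. Lemma 3 is in the spirit of [13], and Lemma 5 is related to the coupling estimates of [14]. Long-lived regions joined by long paths appear in [15].

Section 2 sets up the problem. Sections 3 and 4 treat the two sides of the threshold, and Section 5 concludes.

## 2. Problem Formulation

Fix $\Delta$ and a rational $q\in(0,1)$. Let $G=(V,E)$ have $N$ nodes and maximum degree at most $\Delta$. For $A\subseteq V$, let $\mathbb S(A)$ consist of $A$ and its neighbors. The infected set starts as $\xi_0=\{s^*\}$. Given $\xi_s$, each node of $\mathbb S(\xi_s)$ belongs to $\xi_{s+1}$ independently with probability $q$, and no other node does. We write $\xi^A_s$ for the process started from $A$, and $\mathbb P_v$ for its law when $s^*=v$.

Equivalently, declare each *site* $(v,s)\in V\times\mathbb Z$ open independently with probability $q$. A *path* is a sequence of sites at consecutive times whose successive nodes are equal or adjacent. It is *open* if all its sites after the first are open. Then $v\in\xi_s$ if and only if an open path leads from $(s^*,0)$ to $(v,s)$.

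An *instance* consists of $G$, a set of suspects $W\subseteq V$, and a time $t$. The source is uniform on $W$. An estimator sees the instance and the snapshot $V_I=\xi_t$, which is assumed non-empty as in [1]. Its *detection rate* is $\mathbb P(\hat s=s^*\mid V_I\ne\emptyset)$. This rate is maximized by
$$\hat s_{ML}(A)\in\arg\max_{v\in W}\mathbb P_v(\xi_t=A).$$
Polynomial time means polynomial in $N$ and $t$.

**Definition 1.** Let $\mu_r(q)=\mathbb E|\xi_r|$ on the infinite $\Delta$-regular tree $\mathbb T_\Delta$. Define
$$q_c(\Delta)=\sup\{q:\ \mu_r(q)<1\text{ for some }r\}.$$

Below $q_c(\Delta)$ the infection dies out, by Lemma 1. For $\Delta\ge3$ it can survive on $\mathbb T_\Delta$ above $q_c(\Delta)$, as noted after Lemma 4.

On the line, the rightmost infected node advances by at most $1-Y$ per slot, where the $Y$'s are independent geometric variables with mean $(1-q)/q$. The leftmost node behaves symmetrically. For $q<1/2$ both ends drift inward, so $\mu_r$ decays exponentially. Hence $q_c(2)\ge1/2$.

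On $\mathbb T_\Delta$, a node may infect a given child at once or, failing that, stay infected and do so one slot later. These transmissions form a branching process with mean $(\Delta-1)(q+(1-q)q^2)$. Hence $q_c(\Delta)<1/2$ for $\Delta\ge3$.

Throughout, $c$ and $C$ denote positive constants that depend only on $q$ and $\Delta$.

## 3. Source Estimation below the Threshold

In this section $\Delta\ge2$ and $q<q_c(\Delta)$. A non-empty snapshot is then exponentially unlikely in $t$, so direct simulation does not give the likelihoods. We show that the infected set stays small even when it is conditioned to survive.

### 3.1. Size of a surviving infection

**Lemma 1.** *On any graph of maximum degree at most $\Delta$, the probability that open paths from $j\ge1$ given sites reach at least $k$ sites is at most $e^{Cj-ck}$. In particular, a given site starts an open path of $k$ steps with probability at most $Ce^{-ck}$.*

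*Proof.* Choose $r$ with $\mu_r<1$. The universal cover of each component of the graph is a subtree of $\mathbb T_\Delta$. Run the infection on the cover, and maintain an infected lift of each infected node of the graph. Each susceptible node then has a susceptible lift, and we let it copy the next state of one such lift. Distinct nodes have distinct lifts, so this produces the SIS process on the graph. Therefore $\mathbb E|\xi_r^{\{v\}}|\le\mu_r$ for every $v$.

Call the $j$ sites particles, and process particles one at a time. To process $(v,s)$, explore open paths from it for $r$ steps, using only sites not examined for earlier particles. The sites reached at time $s+r$ become new particles. This procedure finds every reachable site.

Given the past, the number $Y$ of new particles is bounded and has mean at most $\mu_r$. So its conditional law satisfies $\mathbb Ee^{\lambda(Y-1)}\le e^{-c}$ for a small fixed $\lambda>0$. If there are more than $i$ particles, then $j+Y_1+\dots+Y_i>i$, which has probability at most $e^{\lambda j-ci}$. Each particle accounts for boundedly many sites. ∎

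Let $\mathcal C_k$ be the family of non-empty sets that are contained in a connected set of at most $k$ nodes.

**Lemma 2.** *For every $v$ and all $s\le t$, we have $\mathbb P_v(\xi_s\notin\mathcal C_k\mid\xi_t\neq\emptyset)\le Ce^{-ck}$.*

*Proof.* Order the paths of $t$ steps from $(v,0)$, and condition on the first open one being $\gamma$. A *branch* is an open path, possibly of length zero, that starts on $\gamma$ and does not meet it again. Let $\mathcal A$ be the event that at least one of the following holds:

- a branch starting at or before time $s-j$ reaches time $s$;
- the branches starting in $(s-j,s]$ cover more than $k$ sites.

Every node of $\xi_s$ is the endpoint of a branch. So outside $\mathcal A$, the nodes visited by the branches starting in $(s-j,s]$ form a connected set of size at most $k$ that contains $\xi_s$.

The event $\mathcal A$ is increasing in the sites off $\gamma$. Given that $\gamma$ is open, the event that no earlier path is open is decreasing in those sites. By Harris' inequality and Lemma 1, the conditional probability of $\mathcal A$ is at most $Ce^{-cj}+e^{Cj-ck}$. Take $j$ to be a small multiple of $k$. ∎

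### 3.2. A nearly optimal estimator

**Theorem 1.** *Let $q<q_c(\Delta)$. There is a deterministic estimator, running in time polynomial in $N$, $t$ and $1/\varepsilon$, whose detection rate on every instance is within $\varepsilon$ of that of the ML estimator.*

*Proof.* Let $P_v(A)=\mathbb P_v(\xi_t=A)$ and
$$\hat P_v(A)=\mathbb P_v(\xi_t=A,\ \xi_s\in\mathcal C_k\text{ for all }s\le t).$$
By Lemma 2, we can choose $k=O(\log(2t/\varepsilon))$ so that, for every $v$,
$$\sum_{A\neq\emptyset}\big(P_v(A)-\hat P_v(A)\big)\le\varepsilon\,\mathbb P_v(\xi_t\ne\emptyset).$$

A connected set can be listed by walking around a spanning tree. Hence $\mathcal C_k$ has at most $N(2\Delta^2)^k$ members and can be enumerated in polynomial time. The transition probability from $A$ to $B\subseteq\mathbb S(A)$ is $q^{|B|}(1-q)^{|\mathbb S(A)|-|B|}$. We compute $\hat P$ by raising the transition matrix restricted to $\mathcal C_k$ to the power $t$.

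Let $\hat s(A)$ maximize $\hat P_v(A)$ over $v\in W$. Summing over non-empty $A$,
$$\sum_AP_{\hat s(A)}(A)\ \ge\ \sum_A\hat P_{\hat s_{ML}(A)}(A)\ \ge\ \sum_AP_{\hat s_{ML}(A)}(A)-\varepsilon\sum_{v\in W}\mathbb P_v(\xi_t\neq\emptyset).$$
Dividing by $\sum_{v\in W}\mathbb P_v(\xi_t\ne\emptyset)$ gives the claim. ∎

If the elapsed time is unknown and has a given prior on $\{1,\dots,t\}$, the same proof applies after averaging $\hat P$ over that prior.

## 4. Source Estimation above the Threshold

From now on $\Delta\ge3$ and $q_c(\Delta)<q<q_c(2)$. The parameter $n$ is large, and a quantity is *negligible* if it is smaller than every inverse polynomial in $n$. Distances between laws are in total variation. Algorithms sample real random variables to exponential accuracy.

We first encode a computation in an SI infection on a multigraph. We then reproduce that infection with the SIS model on a graph of maximum degree $\Delta$.

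### 4.1. Encoding a computation in an SI infection

In the SI model on a multigraph, the edges have independent exponential lengths of rate one. A node is infected at the time equal to its distance from the source. A Boolean function is *4-local* if each output bit depends on at most four input bits.

**Proposition 1.** *Let $f:\{0,1\}^d\times\{0,1\}^h\to\{0,1\}^J$ be 4-local, with $2^d,h,J\le n$. In polynomial time we can construct a connected loopless multigraph $H$, nodes $u_a$ for $a\in\{0,1\}^d$, a time $\theta\le1$ depending only on $n$, and polynomial-time algorithms $\mathrm{Sim}$ (randomized) and $\mathrm{Dec}$, such that:*

1. *for every $a$, the SI infected set at time $\theta$ with source $u_a$ is within $1/n$ of $\mathrm{Sim}(f(a,x))$, where $x$ is uniform;*
2. *for every $z$, we have $\mathrm{Dec}(\mathrm{Sim}(z))=z$ with probability at least $1-1/n$.*

*Proof.* We first allow two kinds of undirected links: *delays* of fixed length, and *random links* of exponential length with a chosen rate. Set
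$$w=\lceil4\log_2n\rceil,\qquad\eta=n^{-4},\qquad\Lambda=2^{8w+3},\qquad\kappa=1/(2n\Lambda^2).$$

*Step 1: inputs.* Join each $u_a$ to a hub by a delay of length 1. Add the following nodes, which we call *rails*.

- For each $i\le d$, add a pair $A_{i,0},A_{i,1}$. Join each $u_a$ to $A_{i,a_i}$ by a delay of length 1.
- For each of the $h$ bits of $x$, add a list of $w$ pairs, with the rails of each pair indexed by 0 and 1. Join each of these rails to the hub by a random link of rate 1.
- Add two *timers*, joined to the hub by delays of lengths 1 and $1+\eta$.

Let $X_v$ be the infection time of rail $v$ in this network when the source is $u_a$. The rail $A_{i,a_i}$ has time 1 and its partner has time 3. The timers have times 2 and $2+\eta$. The remaining rails have independent times $1+\mathrm{Exp}(1)$.

A pair is *split* when exactly one of its rails is infected, and its *value* is then the index of that rail. Let $\mathcal G$ be the event that all $X_v\le n$, no random rail time lies in $[2,2+\eta]$, and every list contains a split pair at time 2. A random pair is split at time 2 with probability $2e^{-1}(1-e^{-1})>0.46$. Therefore
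$$\mathbb P(\mathcal G^c)\le 2hw(e^{1-n}+\eta)+h(0.54)^w=O(n^{-2}).$$

On $\mathcal G$, let $x_i$ be the value at time 2 of the first split pair in list $i$. This is von Neumann's device for extracting a fair bit. Let $\Pi$ record the two times of every pair without their order. The law of $\Pi$ does not depend on $a$, and $\Pi$ determines whether $\mathcal G$ occurs. Given $\Pi$, on $\mathcal G$, the string $x$ is uniform.

*Step 2: each output is a linear combination of minima.* For output $j$, let $\mathcal R_j$ consist of the timers and all rails of the inputs of $f_j$. It has at most $8w+2$ elements. Describe their states by $y\in\{0,1\}^{\mathcal R_j}$, where $y_v=1$ means that $v$ is healthy.

Define $F_j(y)$ as follows. If the first timer is infected, the second is healthy, and each input of $f_j$ has a split pair, apply $f_j$ to the values of the first split pairs. Otherwise set $F_j(y)=0$. Since $F_j$ vanishes on the all-zero and all-one vectors, its multilinear expansion satisfies
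$$F_j(y)=\sum_{S}c_{j,S}\prod_{v\in S}y_v,\qquad\sum_Sc_{j,S}=0.$$
Here and below, $S$ ranges over the non-empty subsets of $\mathcal R_j$. The coefficients are integers with $|c_{j,S}|\le2^{|S|}\le\Lambda/2$.

Put $X_S=\min_{v\in S}X_v$. Substitute $y_v=\mathbf 1\{X_v>s\}$ and integrate over $s\ge0$. On $\mathcal G$ this gives
$$\sum_Sc_{j,S}X_S=\eta f_j(a,x).\tag{1}$$
The sum $\sum_SX_S$ is symmetric in the rails of $\mathcal R_j$, so it is determined by $\Pi$.

*Step 3: sensors.* For each $j$ and $S$, add a *term node* joined to every rail of $S$ by a delay of length $n$. For each $j$, add $n(\kappa\eta)^{-2}$ *sensors* of each type $b\in\{0,1\}$. Every sensor has one private node for each $S$. This private node is joined to the term node of $(j,S)$ by a delay of length $n$, and to the sensor by a random link of rate $\kappa(\Lambda+bc_{j,S})>0$.

Suppose that $\mathcal G$ occurs. A route to a rail through a term node takes at least $2n$, so the rail times are unchanged. A route to a term node through a sensor takes at least $3n$, so the term node of $(j,S)$ is infected at time $X_S+n\le 2n$. All nodes other than sensors are infected by time $3n$.

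Given the rail times, the sensors are independent. By (1), a sensor of type $b$ for output $j$ is healthy at time $4n$ with probability
$$\exp\Big(-\kappa\sum_S(\Lambda+bc_{j,S})(2n-X_S)\Big)=P_j\,e^{\,b\kappa\eta f_j(a,x)},\tag{2}$$
where
$$P_j=\exp\Big(-\kappa\Lambda\sum_S(2n-X_S)\Big)\in[e^{-1/2},e^{-\kappa}]$$
depends only on $\Pi$.

On input $z$, Sim samples $\Pi$, declares every non-sensor node infected, and samples the sensors from the right side of (2) with $z_j$ in place of $f_j(a,x)$. Its output is arbitrary if $\mathcal G$ fails. Then $\mathrm{Sim}(f(a,x))$ is within $\mathbb P(\mathcal G^c)$ of the snapshot at time $4n$.

The probabilities for the two sensor types are equal if $z_j=0$, and differ by at least $\kappa\eta/2$ if $z_j=1$. Dec compares the difference of the two observed frequencies with $\kappa\eta/4$. On $\mathcal G$, its error probability is negligible by Hoeffding's inequality.

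*Step 4: removing the delays.* Let $\zeta$ be $n^{-2}$ divided by the number of sensors. Replace each delay of length $l$ by a chain of $l\rho$ random links of rate $\rho$, where $\rho$ is a multiple of $1/\eta$. The length of this chain has mean $l$ and variance $l/\rho$. For a large enough polynomial $\rho$, Markov's inequality shows that the absolute errors of all chains sum to at most $\zeta$, with probability at least $1-n^{-2}$.

On this event and $\mathcal G$, the infection time of each old node changes by at most $\zeta$, and all chain nodes are infected before time $4n$. We let Sim declare them infected too. Given the rail times, the old infection time of a sensor has hazard rate, and hence density, at most 1. So the probability that some sensor changes its state at time $4n$ is $O(n^{-2})$.

All rates are now integer multiples of $\kappa$. Replace a link of rate $i\kappa$ by $i$ parallel edges of rate one, and take $\theta=4n\kappa\le1$. ∎

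### 4.2. Subgraphs that retain the infection

**Lemma 3.** *There is an $r$ such that $\mathbb E|\xi^A_r|\ge4|A|$ for every finite $A\subset\mathbb T_\Delta$.*

*Proof.* We first show that $\mu_r(q)\to\infty$. Choose $q_1\in(q_c(\Delta),q)$, so that $\mu_r(q_1)\ge1$ for all $r$.

Suppose that the infection at $q_1$ can survive. A set of bounded size dies in one slot with probability bounded below, so $|\xi_r|\to\infty$ on survival. Fatou's lemma and monotonicity then give the claim.

Otherwise, the probabilities $p_r(v)=\mathbb P(v\in\xi_r)$ at $q_1$ tend to zero uniformly in $v$. An increasing event on finitely many sites that has probability $p$ at $q_1$ has probability at least $p^\lambda$ at $q$, where $\lambda=\log q/\log q_1<1$ [16, Theorem 2.38]. Hence
$$\mu_r(q)\ge\big(\max_vp_r(v)\big)^{\lambda-1}\mu_r(q_1)\to\infty.$$

For adjacent nodes $v,z$, let $T(v,z)$ be the component of $\mathbb T_\Delta-v$ that contains $z$. Call $(v,z)$ *free* for a finite set $B$ if $v\in B$ and $B\cap T(v,z)=\emptyset$. For non-empty $B$, all leaves of the smallest subtree containing $B$ lie in $B$. So the degrees in that subtree of the nodes of $B$ sum to at most $2|B|-2$. Thus $B$ has at least $|B|$ free pairs.

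Say that a set $S$ *ends at* $(v,z)$ if $v\in S$ and $\emptyset\ne S\setminus\{v\}\subseteq T(v,z)$. If $(v,z)$ is free for $B$, then $\mathbb S(B)$ ends at $(z,v)$.

Let $S^y=\mathbb S(\xi^{\{y\}}_{r-1})$. The expected number of pairs at which $S^y$ ends is at least $\mu_{r-1}$. The probability that it ends at $(v,z)$ for some $z$ depends only on the distance between $v$ and $y$, and that $z$ is unique. By symmetry, for each fixed pair $(v,z)$,
$$\sum_y\mathbb P(S^y\text{ ends at }(v,z))\ge\mu_{r-1}/\Delta.$$
If $S^y$ ends at a pair $(v,z)$ that is free for $A$, then $S^y\cap A=\{v\}$. These events are therefore disjoint over the free pairs of $A$. Reversing time in the open paths gives
$$\mathbb E|\xi_r^A|=q\sum_y\mathbb P(S^y\cap A\ne\emptyset)\ge q|A|\mu_{r-1}/\Delta,$$
which is at least $4|A|$ for large $r$. ∎

**Lemma 4.** *There is a connected graph $R$ of maximum degree $\Delta$, with $(\log n)^{O(1)}$ nodes, diameter $O(\log\log n)$, and two nodes of degree 2, that has the following property. Over any given time interval of polynomial length, $R$ contains an open path except with negligible probability.*

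*Proof.* Let $m=\lceil\log^2n\rceil$ and $g=\lceil C_1\log m\rceil$. By Erdős and Sachs [17], there is a $\Delta$-regular graph of girth at least $g$ and diameter at most $g$. Subdivide two of its edges to obtain $R$. We call the two new nodes *ports*.

Take $r$ from Lemma 3 and a small $\delta>0$. Let $A\subset R$ have $m$ nodes. Let $B$ be the subgraph induced by the nodes within distance $r$ of $A$, so that $|B|\le\Delta^{r+1}m$.

A graph of girth at least $g$ and average degree at least $2+\delta$ has at least $(1+\delta)^{\lfloor g/2\rfloor-1}$ nodes [18]. For large $C_1$, every component of $B$ therefore has average degree below $2+\delta$. At most $|B|/g$ components contain a cycle. So $B$ becomes a forest after at most $(\delta/2+1/g)|B|$ edges are deleted.

Discard the nodes of $A$ within distance $r$ of a deleted edge or a port. For small $\delta$ and large $n$, at least $m/2$ nodes remain. The forest embeds in $\mathbb T_\Delta$, and for $r$ slots the infection from the remaining nodes evolves exactly as it does on $\mathbb T_\Delta$. Lemma 3 gives $\mathbb E|\xi^A_r|\ge2m$.

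The variable $|\xi_r^A|$ depends on $O(m)$ sites, each of which changes it by $O(1)$. By the bounded differences inequality, $\mathbb P(|\xi^A_r|<m)\le e^{-cm}$. Start with all of $R$ infected and apply this bound every $r$ slots. ∎

On $\mathbb T_\Delta$ itself, the same inequality gives $\mathbb P(|\xi_r^A|<2|A|)\le e^{-c|A|}$, so the infection survives with positive probability. Thus $q_c(\Delta)$ is the usual epidemic threshold.

**Definition 2.** The *core* $\Gamma$ is a complete binary tree with between $n$ and $2n$ leaves, in which each leaf is joined to the first port of its own copy of $R$. The second ports are called *gates*.

The core has at most $n^2$ nodes and diameter $D=O(\log n)$. Its automorphisms act transitively on the gates.

Call a time interval *mixing* for a graph if, for any two open paths in that graph spanning the interval, an open path in the graph leads from the start of the first to the end of the second. An interval that contains a mixing interval is itself mixing.

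**Lemma 5.** *There is a polynomially bounded $\ell\ge 2n$ with the following property. Let $\Gamma'$ be obtained from $\Gamma$ by attaching to each gate a line of between $0$ and $n$ nodes. Then an interval of length $\ell$ is mixing for $\Gamma'$ with probability at least $1-2^{-n}$.*

*Proof.* The graph $\Gamma'$ has at most $n^3$ nodes. Since $q<q_c(2)$, Lemma 1 gives $j=O(\log n)$ such that, except with probability $n^{-7}$, no open path stays outside $\Gamma$ throughout a given interval of $j$ steps. Call a node *near* if it is within distance $j$ of $\Gamma$. Put $k=D+2j$. For each ordered pair of near nodes, fix a path of $k$ steps from the first to the second.

Consider the interval $[0,(Z+1)k]$, where $Z=\lceil n^{26}q^{-k}\rceil$. Fix nodes $v$ and $y$. Let $\mathcal E$ be the event that an open path spanning the interval leads from $v$ to $y$. Let $\mathcal B$ be the event that $\mathcal E$ fails, although some spanning open path $\gamma$ starts at $v$ and some spanning open path $\gamma'$ ends at $y$.

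Choose $i\in\{0,\dots,Z-1\}$ and an ordered pair of near nodes uniformly at random. Force the fixed path for this pair, placed over $[ik,(i+1)k]$, to be open. Call the resulting law $\mathbb P'$. Its density with respect to $\mathbb P$ is an average of $Z$ independent variables, one for each $i$, each with mean 1 and bounded by $q^{-k}$. By the Cauchy–Schwarz inequality,
$$\mathbb P'(\mathcal E)-\mathbb P(\mathcal E)\le(Zq^k)^{-1/2}\le n^{-13}.$$

On $\mathcal B$, outside an event of probability $2n^{-7}$, the node of $\gamma$ at time $ik$ and the node of $\gamma'$ at time $(i+1)k$ are both near. With probability at least $n^{-6}$ they form the chosen pair, and then the modification creates $\mathcal E$. It never destroys $\mathcal E$, so
$$\mathbb P'(\mathcal E)-\mathbb P(\mathcal E)\ge n^{-6}\big(\mathbb P(\mathcal B)-2n^{-7}\big).$$

Hence $\mathbb P(\mathcal B)\le3n^{-7}$. Summing over $v$ and $y$, the interval is mixing with probability at least $1/2$. Take $\ell=n(Z+1)k$, which allows $n$ independent attempts. ∎

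Put $\sigma=q^{D+1}/(2n^2)$. Every site of $\Gamma$ starts a path of $\ell$ steps in $\Gamma$, with all its sites open, with probability at least $\sigma$. Indeed, by Lemma 4 some node starts an open path of that length with probability at least $1/(2n^2)$, and we can reach that node in $D$ steps. By time reversal, the same bound holds for paths ending at a given site.

### 4.3. Reproducing an SI infection with the SIS model

Let $H$ be a connected loopless multigraph with at most $n$ nodes and at most $n$ edges. A *district* is a core with a line of $L$ nodes attached to each gate, where $L=O(\log n)$ is chosen below.

Build $G$ from one district for each node of $H$. For each edge of $H$, join the tips of two previously unused lines, one from each of the two districts. The resulting line of $2L$ nodes is a *bridge*. The graph $G$ is connected and has maximum degree $\Delta$. For a set $A$ of its nodes, let $\mathrm{lit}(A)$ be the set of nodes of $H$ whose cores meet $A$.

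**Proposition 2.** *Let $0<\theta\le1$. There are $L=O(\log n)$ and polynomially bounded $\tau$ and $t$, depending only on $n$ and $\theta$, with the following property. Let $u$ be a random node of $H$ with any law, and let $U$ be the SI infected set at time $\theta$ with source $u$. Start the SIS infection in the district of $u$, either at the root of its binary tree or at a uniform node. Then, given $V_I\neq\emptyset$,*
$$(u,\ \mathrm{lit}(V_I),\ V_I)\quad\text{is within }1/n\text{ of}\quad(u,\ U,\ \Psi(U)).$$
*Here $\Psi(U)$ is obtained by infecting the cores of $U$ and running an independent SIS process for $\tau$ slots.*

*Proof.* A *crossing* is a path inside a bridge, with all sites open, from one end node to the other. A *half crossing* is an open path inside a bridge between an end node and one of the two middle nodes, in either direction.

Let $\alpha$ be the probability that a crossing starts from a given end at a given time. Let $\beta$ be the probability that a half crossing of a given bridge starts at a given time. By Lemma 1 on the line,
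$$q^{2L}\le\alpha\le\beta\le Ce^{-cL}.$$
Set $Q=13\ell/\sigma^2$. Choose a polynomially bounded multiple $\tau$ of $3\ell$, and then $L=O(\log n)$, so that
$$Qn\ell/\tau\le\sigma n^{-5},\qquad Qn^2\tau\beta\le\sigma n^{-5}.\tag{3}$$
This is possible because $\ell$ and $\sigma$ do not depend on $L$. Note that $1/\alpha$ is polynomially bounded. *Block* $i$ is the time interval $[i\tau,(i+1)\tau]$.

*Step 1: the transmission rate.* Let $e$ be an edge of $H$, directed from $v$ to $v'$. Let $G_e$ consist of the two districts and the single edge that joins them along $e$. Say that $e$ *fires* in a block if an open path in $G_e$ starts in core $v$ during the first $n$ steps of the block and ends in core $v'$ during its last $n$ steps.

By the symmetry of the gates, the firing probability $p$ is the same for all directed edges. We claim that
$$\tau\alpha/Q\le p\le\tau\alpha.\tag{4}$$
The upper bound holds because firing requires a crossing.

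For the lower bound, divide the block into windows of length $3\ell$. In one window, require three consecutive paths: an open path of $\ell$ steps in core $v$ ending at the gate, a crossing of at most $n$ steps, and a path of $\ell$ steps from the opposite gate in core $v'$ with all sites open. These use disjoint sets of nodes, and longer crossings have negligible probability. Conditioning on the bridge, we see that the window succeeds with probability at least $\sigma^2\alpha/2$.

The windows are independent and $\tau\alpha\le1$, so some window succeeds with probability at least $\tau\sigma^2\alpha/(12\ell)$. Except with negligible probability, each core has an open path spanning the block, and Lemma 5 connects these two paths through the successful window. This proves (4).

Put $I=\lfloor\theta/p\rfloor$ and $t=(I+2)\tau$. Let $U_0=\{u\}$. For $1\le i\le I$, obtain $U_i$ from $U_{i-1}$ by adding the endpoints of the edges leaving $U_{i-1}$ that fire in block $i$. This is a Markov chain.

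Crossings of different bridges are independent, so two given edges leaving $U_{i-1}$ both fire with probability at most $(\tau\alpha)^2$. One step of the chain is therefore within $O((n\tau\alpha)^2)$ of the following rule: select at most one edge leaving the current set, each with probability $p$, and add its endpoint. The SI process run for time $p$ is within $O((np)^2)$ of the same rule. By (3) and (4), the distance between $U_I$ and $U$ is at most
$$O\big(I(n\tau\alpha)^2+np\big)=O(\sigma n^{-5}).\tag{5}$$

*Step 2: exceptional events.* The *territory* of $v$ is its district together with the whole of each bridge attached to it. Consider the following conditions up to time $t$.

- **(a)** No open path avoids all cores for $n$ steps. Every interval of length $\ell$ is mixing for every territory. Every core contains an open path over $[0,t]$; we fix one and call it the *backbone*.
- **(b)** No crossing starts within $3\ell$ of a block boundary.
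- **(c)** No block contains the start of a crossing of one bridge and the start of a half crossing of another.
- **(d)** No half crossing starts in block $0$ or block $I+1$.

Condition (a) fails with negligible probability, by Lemmas 1, 4 and 5. By (4), there are $O(Q/(\tau\alpha))$ blocks. Conditions (b), (c) and (d) therefore fail with probabilities $O(Qn\ell/\tau)$, $O(Qn^2\tau\beta)$ and $O(n\tau\beta)$ respectively. By (3), all four hold with probability $1-O(\sigma n^{-5})$.

*Step 3: the snapshot.* Let $\mathcal S$ be the event that the source starts an open path of $\ell$ steps within its district. Assume (a)–(d). An open path from the source to time $t$ stays in the district during $[0,\ell]$, by (a) and (d). Hence $V_I=\emptyset$ unless $\mathcal S$ occurs.

Suppose that $\mathcal S$ occurs. We show by induction that, for $0\le i\le I$:

- **(i)** for every $v\in U_i$, the backbone of $v$ is infected at time $(i+1)\tau$;
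- **(ii)** on every open path from the source to time $t$, the last core visited by time $(i+1)\tau$ belongs to $U_i$.

For $i=0$, mixing on $[0,\ell]$ gives (i), and (d) gives (ii).

An infected backbone remains infected. Suppose that an edge from $v\in U_{i-1}$ to $v'$ fires in block $i$ along a path $\gamma$. By (a) and (b), $\gamma$ lies in the territory of $v$ during $[i\tau+\ell,i\tau+2\ell]$. It lies in the territory of $v'$ during $[(i+1)\tau-2\ell,(i+1)\tau-\ell]$. Mixing on these two intervals connects the backbone of $v$ to $\gamma$, and $\gamma$ to the backbone of $v'$. This proves (i).

For (ii), suppose that the last core visited by a path is $v\in U_{i-1}$ at the start of block $i$ and $v'\ne v$ at its end. By (a), (b) and (c), the path crosses only one bridge $e$ in this block, and $e$ joins $v$ to $v'$. By (a) and (b), it visits core $v$ in the first $n$ steps and core $v'$ in the last $n$ steps. Between these visits it stays in $G_e$, by (c). So $e$ fires, and $v'\in U_i$.

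No crossing starts in the last block. During that block, by (ii), each open path from the source to time $t$ stays in the territory of some $v\in U_I$. By mixing, its endpoint is also reached from core $v$ at time $t-\tau$. Conversely, an open path spanning the last block from such a core stays in its territory. By (i) and mixing, its endpoint lies in $V_I$.

Thus $V_I=\Psi(U_I)$, where $\Psi$ uses the sites of the last block. Also $\mathrm{lit}(V_I)=U_I$.

Finally, $\mathcal S$, the firings and $\Psi$ use disjoint blocks. The probability of $\mathcal S$ is the same for every $u$, and is at least $\sigma n^{-3}$ for either choice of starting node. After conditioning, the errors from (5) and Step 2 are therefore $O(n^{-2})$. ∎

### 4.4. Hardness of finding the source

Let $M$ be the product of two distinct random $\nu$-bit primes congruent to 3 modulo 4. The *factoring assumption* states that no family of circuits of size polynomial in $\nu$ factors $M$ with probability that is non-negligible in $\nu$. We use two standard facts.

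**Commitments.** For a bit $b$, a uniform $3\nu$-bit integer $r$ and a uniform $z\in\{0,1\}^{2\nu}$, let
$$\mathrm{Com}_M(b;r,z)=\big(r^4\bmod M,\ z,\ b\oplus\langle r^2\bmod M,\ z\rangle\big),$$
where the inner product of bit strings is taken modulo 2. Squaring permutes the squares modulo $M$, so this output determines $b$. Under the factoring assumption, commitments to 0 and to 1 are indistinguishable to polynomial-size circuits that know $M$ [19, 20]. The map has polynomial-size circuits of bounded fan-in and logarithmic depth [21].

**Randomized encodings** [22]. Every function $g(y)$ with such circuits has a 4-local encoding $\hat g(y,y')$ of polynomial size. The value $\hat g(y,y')$ determines $g(y)$. For uniform $y'$, its law can be sampled by a polynomial-size circuit from $g(y)$ alone.

**Theorem 2.** *Let $\Delta\ge3$ and $q_c(\Delta)<q<q_c(2)$. Let $K\ge2$ be a power of two and let $\varepsilon>0$, with $K$ and $1/\varepsilon$ polynomially bounded in $\nu$. To each $M$ we can associate an instance $(G,W,t)$ with $G$ connected and of maximum degree $\Delta$, with $|W|=K$, and with $N$ and $t$ polynomially bounded in $\nu$, such that:*

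1. *the ML estimator has detection rate at least $1-\varepsilon$;*
2. *under the factoring assumption, every randomized polynomial-time estimator has detection rate at most $1/K+\varepsilon$, on average over $M$, for all large $\nu$.*

*Proof.* Write $K=2^d$. Let $g$ output $M$ and independent commitments to the bits of $a\in\{0,1\}^d$. Encode $g$ and fix the input $M$. This gives a 4-local function $f(a,x)$, where $x$ collects all the random bits, and $f(a,x)$ determines $a$.

Apply Proposition 1 to $f$, and then Proposition 2 to the resulting multigraph. In each case take the parameter $n$ to be a sufficiently large polynomial in $\nu$, and at least $4/\varepsilon$. Let $W$ consist of the roots of the districts of the nodes $u_a$. Given $V_I\neq\emptyset$, the triple $(a,\mathrm{lit}(V_I),V_I)$ is within $\varepsilon/2$ of
$$(a,\ U,\ \Psi(U)),\qquad U=\mathrm{Sim}(f(a,x)),\tag{6}$$
where $a$ and $x$ are independent and uniform.

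For the first claim, apply Dec to $\mathrm{lit}(V_I)$ and recover $a$ by exhaustive search. This succeeds with probability at least $1-\varepsilon$, and the ML estimator does at least as well.

For the second claim, suppose that an efficient estimator exceeds $1/K+\varepsilon$ for infinitely many $\nu$. Given $M$ and commitments to a uniform $a$, sample the encoded value $f(a,x)$. Build the instance, apply Sim and then $\Psi$, and run the estimator on the result.

The graph $R$, the encoding $\hat g$ and the numbers $L,\tau,t$ depend only on $\nu$. So this procedure is implemented by a polynomial-size circuit. By (6), it guesses $a$ with probability greater than $1/K+\varepsilon/2$.

Now replace the $d$ commitments, one at a time, by commitments to 0. Under the factoring assumption, this changes the success probability by an amount negligible in $\nu$. The final input is independent of $a$, so the success probability is then at most $1/K$. This is a contradiction. ∎

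The difficulty persists when the source is uniform over the whole network. In Step 4 of Proposition 1, attach $n|V(H)|$ pendant nodes to each $u_a$ by links of rate $\rho$, taking $\rho\ge n/\zeta$. Except with negligible probability, all these links are shorter than $\zeta$. The proposition therefore holds equally for a source at any pendant node of $u_a$.

The districts of the pendant nodes form $K$ regions of equal size, which cover all but a fraction $1/n$ of $G$. Apply Proposition 2 with a uniform starting node. The proof above then shows that, for $W=V$, the snapshot determines the region of the source with probability at least $1-\varepsilon$. Under the factoring assumption, no efficient algorithm names that region with probability above $1/K+\varepsilon$.

## 5. Conclusion

We have located a computational threshold for SIS source estimation on networks of bounded degree. Below the epidemic threshold of the regular tree, a surviving infection stays small enough for its likelihood to be approximated efficiently. Immediately above it, the snapshot can act as a cryptographic commitment to the source. Under the factoring assumption, no efficient method, including the Jordan center, distance centrality and message passing, can then approach ML performance on all networks.

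Our construction uses long lines as barriers, so it does not cover $q\ge q_c(2)$. The critical case $q=q_c(\Delta)$ also remains open. The hard networks are specially designed, and it would be interesting to know whether a similar gap occurs on irregular trees or planar networks.
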